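# Adaptive Averaging and the Exact Oracle Complexity of the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the deterministic oracle complexity of smooth convex minimization over the probability simplex. In dimension $n$, the smallest worst-case error after $T$ queries is of order $1/T$ for $T\le\log n$, of order $\log(2n/T)/T^2$ for $\log n\le T\le n$, and $n^{-2}e^{-\Theta(T/n)}$ afterwards. Thus the guarantee $\log n/T^2$ of accelerated entropic descent cannot be improved when $\log n\le T\le n^{1-\delta}$, and it can be improved when $T$ approaches $n$. We obtain the corresponding result for every $\ell_p$ ball and every Hölder class, with constants independent of all parameters.

The proof rests on two reductions that hold for any convex set and any norm. The first turns any cutting-plane learner into an accelerated method by adaptive averaging. The second turns any method for smooth functions into a method for Lipschitz functions, with no logarithmic loss.

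## 1 Introduction

Let $\mathcal X$ be a compact convex subset of $E=\mathbb R^n$, $n\ge2$, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. For $\nu\in[0,1]$, let $\mathcal F_\nu$ be the class of convex functions on $E$ whose subgradients satisfy $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|^\nu$ for $x\ne y$. The smooth case is $\nu=1$. A Hölder constant $L$ in place of $1$ multiplies all errors by $L$.

A method makes at most $T$ queries, receives a value and a subgradient at each, and returns $\hat x\in\mathcal X$. We write $\mathcal R_\nu(T)$ for the infimum, over deterministic methods, of the worst-case error $f(\hat x)-f^\star$, where $f^\star=\min_{\mathcal X}f$. The worst case is over $f\in\mathcal F_\nu$ and the choice of subgradients. We write $\rho(T)$ for the same quantity over $1$-Lipschitz convex functions.

Krichene, Bayen and Bartlett [12] describe acceleration as the averaging of a mirror descent trajectory. Their main example is the simplex $\Delta_n$, on which averaging accelerates the replicator dynamics. In continuous time, suitable weights give arbitrarily fast rates. In discrete time, they show that adaptively chosen weights retain a quadratic rate. This leaves open which rates survive discretization on the simplex, and whether anything does better than averaging.

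With the $\ell_1$ norm, Nesterov's entropic method [19] gives $\mathcal R_1(T)=O(\log n/T^2)$, and the Frank–Wolfe method [7] gives $O(1/T)$. The lower bound of Guzmán and Nemirovski [8] is $\Omega(1/(T^2\log T))$ for $T$ up to a small multiple of $n$. The gap is a factor $\log n\log T$. On the cube, their bound $\Omega(1/(T\log T))$ likewise falls short of the Frank–Wolfe rate. See [5] for related bounds on $\ell_p$ balls, and [1] for the different class of functions that are smooth relative to the entropy.

In this article we close these gaps. On the simplex, both the lower and the upper bound have to move, and the answer is

$$
\mathcal R_1(T)\asymp
\begin{cases}
1/T, & T\le\log_2 n,\\
\log(2n/T)/T^2, & \log_2 n\le T\le n,\\
n^{-2}e^{-\Theta(T/n)}, & T\ge n.
\end{cases}\tag{1}
$$

Our main result, Theorem 3, gives the rate for all $\ell_p$ balls and all $\nu$. The lower bounds allow queries anywhere in $E$ and any local oracle, so they also apply to higher-order methods. The upper bounds use only first-order queries in $\mathcal X$. Throughout, we count oracle calls and not arithmetic.

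In Section 2, we show that adaptive averaging accelerates any learner in a simple cutting game. If $\Gamma(T)$ is the best margin a learner can achieve in $T$ rounds, the resulting error is of order $\Gamma(T)^{1+\nu}/T^\nu$, provided $\Gamma$ decays at most polynomially. Acceleration by averaging a no-regret algorithm is well known [2, 6]. Our argument is instead an abstraction of the accelerated level methods of Lan [13] and Loginov et al. [15]; see also [17].

In Section 3, we prove a converse, $\mathcal R_\nu(T)\ge\rho(T)^{1+\nu}/(180\,T^\nu)$, for every set and every norm. As in [8], we smooth a maximum of $T$ affine functions. This normally costs a factor $\log T$. We avoid that cost with a smoothing that depends on the order in which the functions are revealed.

In Section 4, we construct learners for $\ell_p$ balls, including one that replaces the $\log n$ of multiplicative weights by $\log(2n/T)$. In Section 5, we show that these learners match $\rho(T)$ and deduce the exact rates. Section 6 lists what remains open.

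## 2 Accelerating a learner by adaptive averaging

We use a mistake-bound game in the style of Littlestone [14]. Fix a margin $\gamma>0$. In round $t$, a deterministic learner picks $z_t\in E$ and receives a vector $g_t$ with $\|g_t\|_*\le1$. This defines the cut

$$\{u:\ \langle g_t,z_t-u\rangle\ge\gamma\}.$$

The learner *wins in $T$ rounds at margin $\gamma$* if, whatever $g_1,\dots,g_T$ are, no point of $\mathcal X$ lies in all $T$ cuts. Let $\Gamma(T)$ be the infimum of the margins at which some learner wins in $T$ rounds. A win in one round means that $\mathcal X$ lies in a ball of radius $\gamma$. Hence $\operatorname{diam}\mathcal X\le2\Gamma(1)$.

Write $B(z,\gamma)$ for the closed ball, and $l_x(u)=f(x)+\langle\nabla f(x),u-x\rangle$. Every $f\in\mathcal F_\nu$ satisfies

$$l_x(u)\le f(u)\le l_x(u)+\|u-x\|^{1+\nu}.\tag{2}$$

Algorithm 1 maintains an average $y$ of points close to the learner's trajectory. A new point receives weight $\lambda$ when it is certain to decrease $f$. Otherwise it receives weight zero, and the learner receives a cut.

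---

**Algorithm 1** Adaptive averaging of a learner

**Input:** $y\in\mathcal X$ with known value $f(y)$, accuracy $\epsilon$, weight $\lambda\in(0,1]$, margin $\gamma$.

Set $V=\mathcal X$ and let $z$ be the learner's first point. While $V\ne\emptyset$, repeat:

1. While $V\cap B(z,\gamma)=\emptyset$, send the learner a vector $g$ with $\|g\|_*=1$ and $\langle g,z-u\rangle\ge\gamma$ for all $u\in V$, and replace $z$ by its reply.
2. Pick $w\in V\cap B(z,\gamma)$ and query $x=(1-\lambda)y+\lambda w$.
3. Replace $V$ by $V\cap\{l_x\le f(y)-\epsilon\}$.
4. If $V\cap B(z,\gamma)\ne\emptyset$, let $w^+$ minimize $l_x$ on this set, replace $y$ by $y^+=(1-\lambda)y+\lambda w^+$, and query $y^+$.

**Return** $y$.

---

The vector in step 1 exists by the separation theorem.

**Lemma 1.** *Suppose that the learner wins in $m$ rounds at margin $\gamma$, that initially $f(y)-f^\star\le G$, and that $4\lambda^\nu(2\gamma)^{1+\nu}\le\epsilon$. Then Algorithm 1 returns a point with error at most $\epsilon$ after at most $m+3G/(\lambda\epsilon)$ queries. If $\lambda=1$, it also makes at most $3m$ queries.*

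*Proof.* Call an iteration a success if step 4 updates $y$, and a failure otherwise. Whenever a cut is sent, $V$ is non-empty and lies in all cuts sent so far. So at most $m-1$ cuts are sent. Each failure is followed by a cut or by termination, so there are at most $m$ failures.

In a success, $\|y^+-x\|=\lambda\|w^+-w\|\le2\lambda\gamma$. By (2),

$$f(y^+)\le(1-\lambda)l_x(y)+\lambda l_x(w^+)+\frac{\lambda\epsilon}{4}\le f(y)-\frac{3\lambda\epsilon}{4}.\tag{3}$$

There are therefore at most $4G/(3\lambda\epsilon)$ successes. A success costs two queries and a failure costs one, which gives the first count.

At termination, a minimizer $x^\star$ has been removed from $V$ in some iteration. In that iteration $f^\star\ge l_x(x^\star)>f(y)-\epsilon$, and $f(y)$ never increases afterwards.

If $\lambda=1$, the first inequality in (3) shows that $f(y^+)\le\min_{V\cap B(z,\gamma)}f+\epsilon/4$. The next iteration has the same $z$. A success there would produce a point of $V\cap B(z,\gamma)$ with value at most $f(y^+)-3\epsilon/4$, which is impossible. So each success is followed by a failure, which gives the second count. $\square$

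**Theorem 1.** *Let $a,T\ge1$ be integers and $K=32\cdot4^a$. Suppose that $\Gamma(t)\le\bar\gamma\,(T/t)^a$ for $1\le t\le T$. Then for all $\nu\in[0,1]$,*

$$\mathcal R_\n(KT)\le K\,\frac{\bar\gamma^{1+\nu}}{T^\nu}.$$

*Proof.* By a limiting argument we may assume that the bounds on $\Gamma(t)$ are strict. For $0\le j\le J=\lfloor\log_2T\rfloor$, set

$$m_j=2^j,\qquad \gamma_j=\bar\gamma(T/m_j)^a,\qquad\lambda_j=1/m_j,\qquad\epsilon_j=4\lambda_j^\nu(2\gamma_j)^{1+\nu}.$$

Query any $x_0\in\mathcal X$ and let $y$ minimize $l_{x_0}$ on $\mathcal X$. By (2),

$$f(y)-f^\star\le(\operatorname{diam}\mathcal X)^{1+\nu}\le\epsilon_0.\tag{4}$$

Query $y$. Then, for $j=1,\dots,J$, run Algorithm 1 from the previous output, with parameters $(\epsilon_j,\lambda_j,\gamma_j)$ and a learner that wins in $m_j$ rounds.

Since $\epsilon_{j-1}/\epsilon_j\le2\cdot4^a$, run $j$ makes at most $(1+6\cdot4^a)m_j$ queries. The total is at most $KT$. Since $m_J\ge T/2$, the final error satisfies $\epsilon_J\le K\bar\gamma^{1+\nu}T^{-\nu}$. $\square$

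## 3 Smoothing without a logarithmic loss

The usual smooth approximation of $\max_{i\le m}a_i$ is the conjugate of the entropy on $\Delta_m$, and its error is $\log m$. For a lower bound we do not need a uniform approximation. We can afford an error of order $i$ on the $i$-th coordinate, as long as a coordinate *completely hides* all later coordinates that do not exceed it. We obtain this by spreading each weight over the later indices before taking the entropy.

For $\omega\in\Delta_m$, extended by zeros, define probability distributions on $\{1,2,\dots\}$ by

$$(S\omega)_j=\sum_{i\le j}2^{i-j-1}\omega_i,\qquad\pi_j=3\cdot4^{-j}.$$

Let

$$R(\omega)=D_{\rm KL}(S\omega\,\|\,\pi),\qquad\Psi_m(a)=\max_{\omega\in\Delta_m}\ \langle\omega,a\rangle-R(\omega).$$

The function $R$ is finite and continuous on $\Delta_m$, because $(S\omega)_j\le2^{m-j}$. Its formula does not depend on $m$.

**Lemma 2.** *The function $\Psi_m$ is convex and differentiable, and has the following properties.*

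1. $\nabla\Psi_m(a)\in\Delta_m$, *and* $\|\nabla\Psi_m(a)-\nabla\Psi_m(a')\|_1\le9\|a-a'\|_\infty$.
2. $a_m-(m+1)\log4\le\Psi_m(a)\le\max_ia_i$.
3. *If $a_i<a_t+\log2$ for all $i>t$, then $\Psi_m(a)=\Psi_t(a_1,\dots,a_t)$.*

*Proof.* We have $\omega_j=2(S\omega)_j-(S\omega)_{j-1}$, with $(S\omega)_0=0$. Hence $\|\omega-\omega'\|_1\le3\|S\omega-S\omega'\|_1$. By Pinsker's inequality, relative entropy is $1$-strongly convex in $\ell_1$. So $R$ is $\frac19$-strongly convex in $\ell_1$, and the first claim follows by conjugate duality.

The second claim follows from $R\ge0$ and

$$R(e_m)\le\sum_j(Se_m)_j\,j\log4=(m+1)\log4.$$

For the third claim, suppose that the maximizer $\omega$ has $\omega_i>0$ for some $i>t$. Choose $0<\theta<\omega_i$, and put $\omega'=\omega+\theta(e_t-e_i)$ and $\mu=S\omega'$. For $j\ge t$ we have $\mu_j>0$, so we can set $\xi_j=\log(\mu_j/\pi_j)$. Note that $|\xi_j|=O(j)$. Since $\mu_{j+1}\ge\mu_j/2$ and $\pi_{j+1}=\pi_j/4$,

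$$\xi_{j+1}\ge\xi_j+\log2.$$

The distributions $S\omega$ and $\mu$ agree on the indices $j<t$. By convexity of $s\log s$,

$$R(\omega')-R(\omega)\le\sum_{j\ge t}(\mu-S\omega)_j\,\xi_j=\theta\sum_{k\ge0}2^{-k-1}(\xi_{t+k}-\xi_{i+k})\le-\theta\log2.$$

Passing from $\omega$ to $\omega'$ therefore increases the objective by at least $\theta(a_t-a_i+\log2)>0$, a contradiction. So the maximizer lies in $\Delta_t$. $\square$

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$.

**Theorem 2.** *For every compact convex set, every norm, and all $\nu\in[0,1]$ and $T\ge1$,*

$$\mathcal R_\nu(T)\ge\frac{\rho(T)^{1+\nu}}{180\,T^\nu}.$$

*The same lower bound holds for deterministic methods that use any local oracle.*

*Proof.* Let $\mathcal A$ be a method with $T$ queries and error at most $\epsilon$ on $\mathcal F_\nu$. We use it to minimize a $1$-Lipschitz convex function $h$.

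Fix $\tau>0$. When $\mathcal A$ makes its $t$-th query $x_t$, we query $h$ at $x_t$ and form the linearization $l_t$. We then give $\mathcal A$ the oracle's answer at $x_t$ for the function $\tau^\nu F_t/9$, where

$$F_t(x)=\tau\,\Psi_t\big(l_1(x)/\tau,\dots,l_t(x)/\tau\big).$$

We return the output $x_{T+1}$ of $\mathcal A$. For the analysis, let $l_{T+1}$ be a linearization of $h$ at $x_{T+1}$, and let $F=F_{T+1}$.

For $i>t$ we have $l_i(x_t)\le h(x_t)=l_t(x_t)$. By Lemma 2(3), $F=F_t$ near $x_t$. All the answers are therefore those of the single function $\tau^\nu F/9$. This function belongs to $\mathcal F_\nu$, because Lemma 2(1) gives

$$\|\nabla F(x)-\nabla F(y)\|_*\le\min\{2,\ 9\|x-y\|/\tau\}\le9\tau^{-\nu}\|x-y\|^\nu.$$

By Lemma 2(2), $F\le h$ everywhere, and

$$F(x_{T+1})\ge h(x_{T+1})-(T+2)\tau\log4\ge h(x_{T+1})-5T\tau.$$

Hence $h(x_{T+1})-h^\star\le9\tau^{-\nu}\epsilon+5T\tau$. Since $h$ was arbitrary, the right side is at least $\rho(T)$. If $\rho(T)>0$, the choice $\tau=\rho(T)/(10T)$ gives the claim. $\square$

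Theorems 1 and 2 determine $\mathcal R_\nu$ up to constants whenever $\rho$ and $\Gamma$ are comparable and decay at most polynomially. We now estimate both.

## 4 Learners for the simplex and the $\ell_p$ balls

From now on the norm is $\|\cdot\|_p$ with $1\le p\le\infty$. Its unit ball is $B_p$, and $1/p+1/q=1$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

In this section $\mathcal X=B_p$. A learner that wins on $B_1$ also wins on $\Delta_n\subset B_1$. We begin with the standard bounds that come from uniform convexity.

**Lemma 3.** *We have $\Gamma(T)\le1$. If $p\ge2$, then $\Gamma(T)\le2T^{-1/p}$. If $1<p\le2$, then $\Gamma(T)\le\sqrt{2q/T}$.*

*Proof.* Playing $0$ gives the first bound, which also covers $p=\infty$. Otherwise, let $z_t$ be the point of least norm in the intersection of $B_p$ with the first $t-1$ cuts.

If the learner has not won after $T$ rounds, then $z_1,\dots,z_{T+1}$ exist. They satisfy $\|z_{t+1}-z_t\|\ge\gamma$ and $\|(z_t+z_{t+1})/2\|\ge\|z_t\|$. We use the inequality

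$$\Big\|\frac{x+y}2\Big\|^s+\kappa\Big\|\frac{x-y}2\Big\|^s\le\frac{\|x\|^s+\|y\|^s}2,$$

which holds with $(s,\kappa)=(p,1)$ for $p\ge2$ and with $(s,\kappa)=(2,p-1)$ for $p\le2$ [4]. It gives $\|z_{t+1}\|^s\ge\|z_t\|^s+2\kappa(\gamma/2)^s$. Thus $2\kappa T(\gamma/2)^s\le1$, and both bounds follow. $\square$

The next lemma improves on multiplicative weights. The proof turns a successful adversary into a random process by minimax duality, in the spirit of [21, 16]. It then applies a form of Maurey's empirical method at several scales.

**Lemma 4.** *If $1\le p\le2$ and $T\le n$, then $\Gamma(T)\le C\sqrt{\log_2(2n/T)/T}$.*

*Proof.* Put $\ell=\log_2(2n/T)\ge1$ and $\gamma=16\sqrt{M\ell/T}$, where $M\ge1$ is a large absolute constant. By Lemma 3, we may assume that $\gamma\le1$ and $q\ge\max\{8,\ell\}$. Suppose that no learner wins in $T$ rounds at margin $\gamma$.

**A random adversary.** Call a set $V\subseteq B_p$ *$0$-hard* if it is non-empty. Call it *$(t+1)$-hard* if, for every $z\in B_p$, there is a function $l(u)=\langle g,u-z\rangle+\gamma$ with $\|g\|_q\le1$ such that $V\cap\{l\le0\}$ is $t$-hard. By backward induction, $B_p$ is $T$-hard.

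Let $V$ be $(t+1)$-hard. The function associated with $z$ has $l(z)=\gamma$. By compactness, finitely many of these functions have a maximum that is at least $\gamma/2$ throughout $B_p$. By the minimax theorem, some distribution on them satisfies $\mathbb E\,l(u)\ge\gamma/2$ for every $u\in B_p$.

Draw $l_1,\dots,l_T$ successively in this way, starting from $B_p$. Let $P_t$ be the conditional law of $l_t$ given the past, and set

$$\bar P=\frac1T\sum_tP_t,\qquad\hat P=\frac1T\sum_t\delta_{l_t}.$$

For every outcome, there is $u\in B_p$ with $l_t(u)\le0$ for all $t$, while $\int l(u)\,d\bar P\ge\gamma/2$.

Define $b_j=2^j\gamma/16$ and $\alpha_j=2^{-5j/4}$ for $j\ge0$. We have

$$l(u)\le b_0+\sum_jb_j\mathbf 1\{l(u)>b_j\},\qquad b_0+\sum_jb_j\alpha_j<8b_0=\gamma/2.$$

So there is an index $j$ for which

$$\bar P\big(l(u)>b_j\big)>\alpha_j.\tag{5}$$

Since $l(u)\le3$, only indices with $b_j<3$ can occur. We consider only these from now on.

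**Rounding.** Fix an outcome, with $u$ and $j$ as in (5). Put $s=(28(j+1)/b_j)^2\ge1$ and $\eta=s^{-1/p}$. Round the coordinates of $u$ independently and without bias to adjacent multiples of $\eta$, and call the result $\tilde u$. Since $\mathbb E\|\tilde u\|_1=\|u\|_1\le n^{1/q}$, with probability at least $3/4$ the point $\tilde u$ lies in

$$N_j=\{v\in\eta\mathbb Z^n:\ \|v\|_1\le4n^{1/q}\}.$$

For $\|g\|_q\le1$, Hölder's inequality gives

$$\operatorname{Var}\langle g,\tilde u\rangle\le\sum_ig_i^2\,\eta\min\{|u_i|,\eta\}\le\eta^p\sum_ig_i^2|u_i|^{2-p}\le1/s.$$

Each term $g_i(\tilde u_i-u_i)$ is bounded by $\eta\le s^{-1/2}$. Bernstein's inequality therefore gives

$$\Pr\big(|\langle g,\tilde u-u\rangle|\ge x/\sqrt s\big)\le2e^{-x/3}\qquad(x\ge1).$$

For $x=14(j+1)$, the deviation is $b_j/2$ and the probability is at most $\alpha_j/40$.

By Markov's inequality, with probability at least $1/2$, the functions with $|l(\tilde u)-l(u)|\ge b_j/2$ have $(\bar P+\hat P)$-measure at most $\alpha_j/10$. It follows that for every outcome there are $j$ and $v\in N_j$ with

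$$\bar P\big(l(v)>b_j/2\big)\ge0.9\,\alpha_j,\qquad\hat P\big(l(v)>b_j/2\big)\le0.1\,\alpha_j.\tag{6}$$

**A union bound.** Now fix $j$ and $v$. Let $\chi_t$ be the indicator of $l_t(v)>b_j/2$, and let $\bar\chi_t$ be its conditional mean. The products $\prod_{i\le t}2^{-\chi_i}e^{\bar\chi_i/2}$ form a supermartingale. Under (6), its final value is at least $e^{T\alpha_j/3}$. So (6) has probability at most $e^{-T\alpha_j/3}$, and

$$1\le\sum_j|N_j|\,e^{-T\alpha_j/3}.\tag{7}$$

It remains to bound $|N_j|$, which is the number of integer vectors with $\ell_1$ norm at most $k_j=4n^{1/q}s^{1/p}$. We have $s/T=784(j+1)^2/(4^jM\ell)$. The assumption on $q$ gives $1/p\ge7/8$, $(n/T)^{1/q}\le2$ and $\ell^{1/q}\le2$. Hence

$$k_j=4T\Big(\frac nT\Big)^{1/q}\Big(\frac sT\Big)^{1/p}\le C(j+1)^2\,2^{-7j/4}M^{-7/8}\,\frac T\ell.$$

For $0<\theta<1$, summing $\theta^{\|v\|_1}$ over $\mathbb Z^n$ gives $|N_j|\le\theta^{-k_j}\big(\frac{1+\theta}{1-\theta}\big)^n$. Take $\theta=T\alpha_j/(100n)\le1/100$, so that $\log(1/\theta)\le C(j+1)\ell$. Then

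$$\log|N_j|\le k_j\log\frac1\theta+3n\theta\le\Big(C(j+1)^32^{-j/2}M^{-7/8}+0.03\Big)T\alpha_j.$$

For $M$ large, this is at most $T\alpha_j/6$ for all $j$.

Finally, $b_j<3$ implies $T\alpha_j=2^{3j/4}M\ell/b_j^2\ge2^{3j/4}M/9$. The right side of (7) is thus at most $\sum_{j\ge0}\exp(-2^{3j/4}M/54)$. This is less than $1$ for $M$ large, a contradiction. $\square$

For long horizons we use the center of gravity method. We soften its cuts in order to obtain the correct polynomial factor in front of the exponential.

**Lemma 5.** *Let $b=n^{-1/\max\{p,2\}}$. If $T\ge32n$, then $\Gamma(T)\le44\,b\,e^{-T/(8n)}$.*

*Proof.* Write $l_t(v)=\langle g_t,v-z_t\rangle+\gamma$. Let $W_t$ be the integral over $2B_p$ of the log-concave function $\exp(-\sum_{i\le t}l_i(v)_+/\gamma)$, and let $z_{t+1}$ be its centroid.

By Grünbaum's inequality for log-concave densities [22], a closed half-space through the centroid carries at least a fraction $1/e$ of the mass. Since $l_t\ge\gamma$ on such a half-space,

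$$W_t\le(1-e^{-1}+e^{-2})W_{t-1}\le e^{-1/4}W_{t-1}.$$

Also $B_p\subseteq n^{1/q}B_1$, so $W_0\le(4en^{-1/p})^n$.

Suppose that $u\in B_p$ lies in all $T$ cuts. Set $\sigma=\frac18n^{-1/p}\min\{1,\gamma/b\}$, and let $v$ be uniform on $u+[-\sigma,\sigma]^n\subseteq2B_p$. Since $\|g_t\|_2\le n^{1/p}b$, we have

$$\mathbb E\,l_t(v)_+\le\sigma\|g_t\|_2\le\gamma/8.$$

Jensen's inequality then gives $W_T\ge(2\sigma)^ne^{-T/8}$. Comparing the two bounds on $W_T$,

$$e^{T/(8n)}\le16e\max\{1,b/\gamma\}.$$

For $T\ge32n$ the left side exceeds $16e$. Hence $\gamma\le16e\,b\,e^{-T/(8n)}$. $\square$

## 5 Exact rates

To bound $\rho$ from below, we look for a linear image of $\mathcal X$ that contains a large cube. The following lemma is a version of the resisting oracle of Nemirovski and Yudin [18]. See also the fat-shattering bound in [23].

**Lemma 6.** *Let $A:E\to\mathbb R^d$ be linear, with $\|Ax\|_\infty\le\|x\|$ and $A\mathcal X\supseteq[-r,r]^d$. If $J$ is an integer with $T+1\le Jd$, then $\rho(T)\ge\frac34\,r\,16^{1-J}$.*

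*Proof.* For sign vectors $\sigma^1,\dots,\sigma^J\in\{\pm1\}^d$, define

$$r_j=3r\,4^{-j},\qquad w_j=4^{1-j},\qquad c^j=\sum_{i\le j}r_i\sigma^i,\qquad v_j=\tfrac12\sum_{i<j}w_ir_i.$$

Let $h_j(a)=w_j\|a-c^j\|_\infty+v_j$. The function $h(x)=\max_jh_j(Ax)$ is convex and $1$-Lipschitz.

For $k>j$, we have $\|c^k-c^j\|_\infty\le r_j/3$ and $v_k-v_j\le\frac8{15}w_jr_j$. Consequently,

$$\|a-c^j\|_\infty\ge r_j\quad\Longrightarrow\quad h_k(a)\le\big(\tfrac13+\tfrac8{15}\big)w_j\|a-c^j\|_\infty+v_j<h_j(a).\tag{8}$$

Treat the output as query $T+1$, and divide the queries into stages of length $d$. Consider a query $x$ in stage $j$, and put $a=Ax$. Among the coordinates for which $\sigma^j_i$ is not yet fixed, choose one that maximizes $|a_i-c^{j-1}_i|$. Fix its sign so that $|a_i-c^j_i|=|a_i-c^{j-1}_i|+r_j$.

Whatever the remaining signs are, $\|a-c^j\|_\infty$ is now at least $r_j$ and is attained at a coordinate whose sign is fixed. By (8), the fixed signs determine $h(x)$ and a subgradient at $x$. We answer with these.

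The sequence $v_j+w_jr_j$ is decreasing, so the output has value at least $v_J+w_Jr_J$. On the other hand, $c^J\in[-r,r]^d$, and $h_j(c^J)\le v_j+w_jr_j/3\le v_J$ for $j<J$. Hence $h^\star\le v_J$, and the error is at least $w_Jr_J=\frac34r\,16^{1-J}$. $\square$

The map we need combines a Kashin-type matrix [10] with all sign patterns of length $k$. Related random matrices appear in [11, 3].

**Lemma 7.** *Let $\mathcal X=B_p$, or let $\mathcal X=\Delta_n$ with $p=1$. Let $m,k\ge1$ be integers with $k\le q$ and $64m2^k\le n$. Then there is a map as in Lemma 6 with $d=mk$ and $r=1/(8\sqrt m)$. For $p=1$, one can take $r=1/(4\sqrt m)$.*

*Proof.* Let $N=64m$, and let $H$ be an $N\times m$ matrix of independent random signs with rows $H_h$. For $\|v\|_2=1$, Khintchine's inequality gives $\mathbb E|\langle H_1,v\rangle|\ge1/\sqrt3$. By symmetrization and the contraction principle [9],

$$\mathbb E\sup_{\|v\|_2=1}\Big(\mathbb E|\langle H_1,v\rangle|-\frac{\|Hv\|_1}N\Big)\le\frac2N\,\mathbb E\Big\|\sum_hH_h\Big\|_2\le2\sqrt{\frac mN}=\frac14.$$

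We can therefore fix $H$ so that, for all $v$,

$$\frac{\|Hv\|_1}N\ge\frac{\|v\|_2}4\ge\frac{\|v\|_1}{4\sqrt m}.$$

Comparing support functions, the set $\{H^\top y/N:\|y\|_\infty\le1\}$ contains the cube of half-width $1/(4\sqrt m)$.

Index $N2^k$ of the coordinates of $E$ by pairs $(h,s)\in\{1,\dots,N\}\times\{\pm1\}^k$, and define

$$(A_0x)_{j,i}=\sum_{h,s}s_jH_{hi}\,x_{h,s}\qquad(j\le k,\ i\le m).$$

Given $y^1,\dots,y^k\in[-1,1]^N$, set

$$x_{h,s}=\frac1N\prod_{j=1}^k\frac{1+s_jy^j_h}2,$$

with all other coordinates zero. Then $x\in\Delta_n$, and the $j$-th block of $A_0x$ is $H^\top y^j/N$. This proves the claim for $p=1$.

For general $p$, take $A=(N2^k)^{-1/q}A_0$. It satisfies $\|Ax\|_\infty\le\|x\|_p$ by Hölder's inequality. The point $x$ above has $\|x\|_\infty\le1/N$, so $N^{1/q}x\in B_p$. Its image under $A$ is $2^{-k/q}A_0x$, and $2^{-k/q}\ge1/2$. $\square$

We can now state the main result. For $1\le T\le n$, define

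$$\beta(T)=\begin{cases}\sqrt{\min\{T,\ q,\ \log_2(2n/T)\}/T},&1\le p<2,\\[1mm] T^{-1/p},&2\le p\le\infty.\end{cases}$$

In particular, $\beta(n)=n^{-1/\max\{p,2\}}$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal X=B_p$ with $1\le p\le\infty$, or let $\mathcal X=\Delta_n$ with $p=1$. Then for all $n\ge2$ and $\nu\in[0,1]$,*

$$c\,\frac{\beta(T)^{1+\nu}}{T^\nu}\le\mathcal R_\nu(T)\le C\,\frac{\beta(T)^{1+\nu}}{T^\nu}\qquad(1\le T\le n),$$

$$c\,e^{-CT/n}\,\frac{\beta(n)^{1+\nu}}{n^\nu}\le\mathcal R_\nu(T)\le C\,e^{-cT/n}\,\frac{\beta(n)^{1+\nu}}{n^\nu}\qquad(T\ge n).$$

*Proof.* **Lower bounds.** Let $t=\min\{T,n\}$. We claim that there is a map as in Lemma 6 with $d\ge t/256$ and $r\ge\beta(t)/12$.

- If $p\ge2$, project onto the first $t$ coordinates.
- If $p<2$ and $t<256$, take $Ax=x_1$ on the ball and $Ax=x_1-x_2$ on the simplex. Then $d=r=1$.
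- If $p<2$ and $t\ge256$, take $k=\lfloor\min\{t,q,\log_2(2n/t)\}\rfloor$ and $m=\lceil t/(256k)\rceil$. Then $m\le t/128$ and $2^k\le2n/t$, so Lemma 7 applies. Since $m\le t/k$, it gives $r\ge\frac18\sqrt{k/t}\ge\beta(t)/12$.

Lemma 6 with $J=\lceil256(T+1)/t\rceil$ now gives $\rho(T)\ge c\beta(t)e^{-CT/t}$. Both lower bounds follow from Theorem 2. For $T\ge n$, the factor $(n/T)^\nu$ is absorbed into the exponential.

**Upper bound for $T\le n$.** Lemmas 3 and 4 give $\Gamma(t)\le C\beta(t)$ for all $t\le n$. For $t\le T$,

$$t\log_2\frac{2n}t=t\log_2\frac{2n}T+t\log_2\frac Tt\le2T\log_2\frac{2n}T.$$

It follows that $t\beta(t)\le\sqrt2\,T\beta(T)$ for every $p$.

If $T\ge128$, apply Theorem 1 with $a=1$, horizon $\lfloor T/128\rfloor$ and $\bar\gamma=C\beta(T)$. If $T<128$, it is enough to note that $\beta(T)\ge T^{-1/2}$, and that $\mathcal R_\nu(1)\le4$ by (4).

**Upper bound for $T\ge n$.** Write $b=\beta(n)$ and $J=\lfloor T/(4n)\rfloor$. If $J<32$, use $\mathcal R_\nu(T)\le\mathcal R_\nu(n)$.

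Otherwise, spend $n+1$ queries to obtain and evaluate a point with error at most $G=C_0b^{1+\nu}n^{-\nu}$, where $C_0\ge4\cdot90^2$ is an absolute constant. Run Algorithm 1 from this point with

$$\gamma=45\,b\,e^{-J/8},\qquad\epsilon=Ge^{-J/32},\qquad\lambda=\min\{1,\ e^{J/32}/n\}.$$

By Lemma 5, some learner wins in $Jn$ rounds at margin $\gamma$. Moreover, $4\lambda^\nu(2\gamma)^{1+\nu}\le Ge^{-3J/32}\le\epsilon$. By Lemma 1, the run makes at most $Jn+3n$ queries if $\lambda<1$, and at most $3Jn$ if $\lambda=1$. The total is at most $4Jn\le T$, and the error is at most $Ge^{-J/32}$. $\square$

We have not optimized the constants. They are moderate when a single stage suffices in Lemma 6, as the first two examples show.

**Example 1 (the simplex).** Taking $p=\nu=1$ gives (1). For $n\ge256T$, put

$$k=\min\{T,\lfloor\log_2(n/(128T))\rfloor\},\qquad m=\lceil(T+1)/k\rceil\le2T/k.$$

Lemmas 6 and 7 with $J=1$, together with Theorem 2, give

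$$\mathcal R_1(T)\ge\frac k{10240\,T^2}.$$

For fixed $\delta>0$ and $\log_2n\le T\le n^{1-\delta}$, the entropic guarantee $\log n/T^2$ is therefore optimal. No deterministic choice of averaging weights, restart rule or mirror map improves its order. At $T=n$, however, the optimal error is of order $1/T^2$, which is smaller than that guarantee by a factor $\log n$.

**Example 2 (the cube).** For $\mathcal X=[-1,1]^n$ and $T<n$, take $A$ to be the identity. This gives $\mathcal R_1(T)\ge1/(320\,T)$. So the Frank–Wolfe method is optimal on the cube up to a constant, and acceleration cannot gain even a logarithmic factor.

**Example 3 (density matrices).** Consider the $n\times n$ positive semidefinite matrices of unit trace, with the trace norm. Taking the diagonal is a contraction that maps this set onto $\Delta_n$, so the lower bound of Example 1 applies. The matrix entropy method [20] achieves $O(\log n/T^2)$. It is thus optimal for $\log_2n\le T\le n^{1-\delta}$.

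## 6 Conclusion

Starting from the question of which continuous-time rates can be realized on the simplex, we determined the deterministic complexity of convex minimization over the simplex and the $\ell_p$ balls. In every regime, the optimal rate is attained by adaptively averaging a learner. For $T\le n$, if the best rate for Lipschitz functions is $\beta(T)$, then the best rate for smooth functions is $\beta(T)^2/T$, with no logarithmic correction.

Three questions remain open. First, our lower bounds use a resisting oracle and do not cover randomized methods. Second, the learner of Lemma 4 is defined by backward induction, and we do not know an efficient one with the same guarantee. Third, Theorems 1 and 2 hold for all sets and norms, but we have compared $\rho$ and $\Gamma$ only in the cases above. A comparison for any other geometry with polynomial rates would determine its smooth rate as well.

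## References

[1] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[2] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

[3] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM*, 49, 2002.

[4] K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

[5] A. d'Aspremont, C. Guzmán and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 28, 2018.

[6] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[7] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3, 1956.

[8] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

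[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 41, 1977.

[11] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44, 2015.

[12] W. Krichene, A. M. Bayen and P. L. Bartlett. Adaptive averaging in accelerated descent dynamics. *NIPS*, 2016.

[13] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 149, 2015.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2, 1988.

[15] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

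[16] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[17] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

[20] Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Math. Program.*, 110, 2007.

[21] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *J. Mach. Learn. Res.*, 16, 2015.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

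[23] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, arXiv:1204.4145, 2012.
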